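# The Small Eigenvalues of Time-Decayed Line Graphs via Forest Packing

Claude

*Autonomous unpublished manuscript*

## Abstract

The time-decayed line graph (TDLG) of Chanpuriya et al. (2022) represents the $m$ edges of a temporal network by the rows of an $m\times m$ matrix. Without time decay, the rank of this matrix is at most the number of nodes. With Gaussian decay and distinct times, the matrix is nonsingular. We determine how large the new eigenvalues are.

Give the edges of an arbitrary multigraph independent uniform times in $[0,T]$, and let $\sigma$ be the decay scale. We show that the spectrum is arranged in levels. Over an explicit range of $k$, level $k$ lies at $\exp(-(1+o(1))\pi^2\sigma^2k^2/2T^2)$. The first $k$ levels contain as many eigenvalues as there are edges coverable by $k$ forests, where each component may contain one odd cycle. In particular, the least eigenvalue is governed by arboricity. The main step is a least singular value bound for polynomial interpolation on a graph, valid just above the forest packing threshold. For arbitrary $\sigma$ and any bounded time density, we also express the regularized log-determinant through ordinary Gaussian kernel matrices, with logarithmic error per edge.

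## 1 Introduction

A temporal network is a multigraph whose edges carry timestamps. Chanpuriya et al. (2022) embed these edges by weighting the line graph with a Gaussian function of the time difference. The rows of the resulting matrix $A$, or its leading eigenvectors, are passed to a linear classifier. They analyze the expectation of $A$ in a block model and suggest low-rank approximation as future work.

The spectrum of $A$ controls both uses. The best approximation of rank $j-1$ has spectral error $\lambda_j$, and fitting a unit vector of edge labels can require weights of norm $1/\lambda_m$. For an unweighted line graph, the bottom of the spectrum is a single eigenvalue of high multiplicity (Doob, 1973). Time decay splits this eigenvalue. We ask what it splits into, and which property of the graph decides the outcome.

Existing tools each address part of this question (Table 1). Estimates for kernel and Vandermonde matrices give the sizes of eigenvalues, but for a single sequence of times. Applied node by node, they can be wrong by a factor of four in the exponent, even on regular graphs. Matroid methods handle the graph, but show only that certain determinants are nonzero.

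We answer the question for every multigraph with independent, identically distributed times. Theorem 4.1 locates the individual eigenvalues for uniform times, with the sharp constant in the exponent. It rests on Proposition 4.4, a quantitative form of the matroid rank criterion. Theorem 4.5 gives an averaged statement for all decay scales and all bounded time densities.

| | One sequence of times | Times on an arbitrary graph |
|---|---|---|
| Rank | Vandermonde determinant | Matroid union (Whiteley, 1988; cf. Pacholska et al., 2020) |
| Size of small eigenvalues | Tucci and Whiting (2012); Barthelmé and Usevich (2021) | **This work** |

*Table 1: Where the question sits.*

## 2 Methodology

Let $G=(V,E)$ be a multigraph with $n$ nodes and $m\ge3$ edges, without loops or isolated nodes. Edge $e$ has incidence vector $b_e\in\{0,1\}^n$ and time $t_e$. The letter $C$ denotes absolute constants, which may change between occurrences. For a family $Z$ of vectors, $\operatorname{dist}(x,Z)$ is the distance from $x$ to its span. We write $+$ and $-$ for adding and removing members of a family.

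**Definition 1 (TDLG Matrix; Chanpuriya et al., 2022).** Let $\kappa(s,t)=\exp(-(s-t)^2/2\sigma^2)$. The TDLG matrix has entries
$$A_{ef}=\langle b_e,b_f\rangle\,\kappa(t_e,t_f).$$
It is positive semidefinite, with eigenvalues $\lambda_1\ge\dots\ge\lambda_m$.

Call a set of edges *independent* if its incidence vectors are linearly independent. Equivalently, each component is a tree or contains exactly one cycle, which is odd.

**Definition 2 (Packing Numbers).** Let $r_k$ be the largest size of a union of $k$ independent sets, with $r_0=0$. Let $a$ be the least $k$ for which $r_k=m$.

For bipartite multigraphs, $a$ is the arboricity. For simple graphs, it is within one of the arboricity (Picard and Queyranne, 1982).

We use two facts about matroids. The first is the matroid union theorem (Schrijver, 2003, Chapter 42):
$$r_k=\min_{F\subseteq E}\big(|E\setminus F|+k\operatorname{rk}F\big).\tag{1}$$
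The second is that $E$ has a partition into independent sets $I_1,\dots,I_a$ with $|I_k|=r_k-r_{k-1}$ (Dias da Silva, 1990). Fix such a partition, and let $\mathcal W_k$ be the span of the incidence vectors of $I_k$. Then $\mathcal W_{k+1}\subseteq\mathcal W_k$, since otherwise moving an edge from $I_{k+1}$ to $I_k$ would contradict the maximality of $r_k$.

**Definition 3 (Loads).** For $1\le i\le r_1$, let $\ell_i=\#\{k:|I_k|\ge i\}$. Thus $\ell_1=a$ and $r_k=\sum_i\min(k,\ell_i)$.

**Why packing is relevant.** A linear function of the TDLG embedding gives the edge $(u,v,t)$ a score $f_u(t)+f_v(t)$, where each $f_u$ is a combination of Gaussian bumps. On $[0,T]$, the $k$-th Fourier mode has frequency about $\pi k/T$. The kernel damps it by $\exp(-L_k)$, where
$$L_k=\frac{\pi^2\sigma^2k^2}{2T^2}.$$
One mode at every node can fit arbitrary scores on one independent set. This suggests that $k$ modes should account for $r_k$ eigenvalues. The difficulty is to show that they fit those $r_k$ edges stably.

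## 3 Demonstrative Example

Consider three $d$-regular networks on $2d$ nodes.

- **(a)** A perfect matching, with each edge repeated $d$ times, and independent uniform times.
- **(b)** The graph $K_{d,d}$ with independent uniform times.
- **(c)** The graph $K_{d,d}$ with times $t_{uv}=x_u+y_v \bmod T$, where all $x_u,y_v$ are independent and uniform on $[0,T]$.

In each network, every node sees $d$ independent uniform times. Let $d\to\infty$ with $\log^3d\ll L_d\ll d$, as happens for $T/\sigma=d^{3/4}$. With probability tending to one,
$$\lambda_m^{(a)}=\mathrm e^{-(1+o(1))L_d},\qquad \lambda_m^{(b)}=\mathrm e^{-(1/4+o(1))L_d},\qquad \lambda_m^{(c)}\le \mathrm e^{-(1-o(1))L_d}.$$
The first two statements follow from Theorem 4.1, since $a=d$ in (a) and $a=\lceil d^2/(2d-1)\rceil$ in (b). The third is proved in Appendix A.2.

Comparing (a) with (b) shows that degrees do not determine the answer. Comparing (b) with (c) shows that the graph and the law of each node's times do not determine it either. A proof has to use independence around cycles.

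## 4 Theoretical Discussion

**Theorem 4.1 (Eigenvalue Levels of the TDLG).** *Let the times be independent and uniform on $[0,T]$. With probability at least $1-1/m$, for every $k\le a$ with $\log^3m\le L_k\le k$ and every $j$ with $r_{k-1}<j\le r_k$,*
$$-C\sqrt{L_k\log^3m}\ \le\ \log\lambda_j+L_k\ \le\ C\Big(\log m+\frac{L_k^2}{k}\Big).$$
*The upper bound holds for every choice of times in $[0,T]$.*

Both errors are $o(L_k)$ when $(T/\sigma)\log^{3/2}m\ll k\ll(T/\sigma)^2$. In this range the theorem gives the exponent of the optimal low-rank approximation error. It also shows that no choice of times gives an asymptotically better exponent than random times. If $a$ itself lies in the range, then, as $2\le\lambda_1\le2m$, the condition number is
$$\frac{\lambda_1}{\lambda_m}=\exp\Big((1+o(1))\frac{\pi^2\sigma^2a^2}{2T^2}\Big).$$

### 4.1 The upper bound

**Lemma 4.2 (Fourier Truncation).** *Let $P\ge\sigma$ and $W\ge0$, and suppose all times lie in $[0,P-W]$. For an integer $M\ge0$, define $A_M$ by replacing $\kappa(s,t)$ in Definition 1 with*
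$$\frac{\sqrt{2\pi}\,\sigma}{P}\sum_{|p|\le M}\mathrm e^{-2\pi^2\sigma^2p^2/P^2}\,\mathrm e^{2\pi \mathrm ip(s-t)/P}.$$
*Then $\operatorname{rank}A_M\le r_{2M+1}$ and*
$$\|A-A_M\|\le2m\big(\mathrm e^{-2\pi^2\sigma^2M^2/P^2}+4\mathrm e^{-W^2/2\sigma^2}\big).$$

*Proof.* The matrix $A_M$ is the Gram matrix of vectors $b_e\otimes\psi_e$ with $\psi_e\in\mathbb C^{2M+1}$. Those with $e\in F$ span at most $(2M+1)\operatorname{rk}F$ dimensions, so (1) gives the rank bound.

By Poisson summation, the sum over all $p\in\mathbb Z$ equals $\sum_{l\in\mathbb Z}\kappa(s+lP,t)$. Comparison with a Gaussian integral bounds the terms with $|p|>M$ by $\mathrm e^{-2\pi^2\sigma^2M^2/P^2}$ in total. The terms with $l\ne0$ sum to at most $2\sum_{l\ge0}\mathrm e^{-(W+lP)^2/2\sigma^2}\le4\mathrm e^{-W^2/2\sigma^2}$. Finally, $\langle b_e,b_f\rangle\le2$, and the norm is at most $m$ times the largest absolute entry. ∎

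*Proof of the upper bound in Theorem 4.1.* The hypotheses give $k\ge2$, $L_k\ge1$ and $\sigma\le T$. Take $M=\lfloor(k-2)/2\rfloor$, $W=\pi k\sigma^2/T$ and $P=T+W$. Then $W^2/2\sigma^2=L_k$ and $W/T=2L_k/(\pi k)$. Moreover,
$$\frac{2\pi^2\sigma^2M^2}{P^2}=L_k\Big(\frac{2M}{k}\Big)^2\Big(\frac TP\Big)^2\ge L_k\Big(1-\frac6k-\frac{2W}T\Big)\ge L_k-\frac{CL_k^2}k.$$
Since $\operatorname{rank}A_M\le r_{k-1}<j$, we have $\lambda_j\le\|A-A_M\|\le10m\exp(-L_k+CL_k^2/k)$. ∎

### 4.2 The lower bound

A determinant estimate controls only an average over edges. To control individual edges, we use a concentration inequality with no dependence on the number of variables. Its cost is a slightly denser sample.

Given independent random elements $X=(\xi_1,\dots,\xi_N)$, a *$\delta$-sprinkling* adds a fresh copy of each $\xi_i$, independently with probability $\delta$. Write $X^+$ for the resulting family.

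**Lemma 4.3 (Concentration by Sprinkling).** *Let $U$ be a function on finite multisets such that adding an element increases $U$ by an amount in $[0,\gamma]$. For $0<\delta\le1$ and $\theta=\delta/\gamma$,*
$$\log\mathbb E\,\mathrm e^{\theta U(X)}\le\theta\,\mathbb E\,U(X^+).$$

*Proof.* Fix a multiset $Z$. Let $\Delta=U(Z+\xi_N)-U(Z)$, and define $\Delta'$ from a fresh copy $\xi_N'$. Since $\mathrm e^x\le1+x+x^2$ for $|x|\le1$,
$$\log\mathbb E\,\mathrm e^{\theta\Delta}\le\theta\,\mathbb E\Delta+\theta^2\operatorname{Var}\Delta.$$
Adding both copies increases $U$ by at least $\max(\Delta,\Delta')$, and
$$\mathbb E\max(\Delta,\Delta')=\mathbb E\Delta+\tfrac12\mathbb E|\Delta-\Delta'|\ge\mathbb E\Delta+\operatorname{Var}(\Delta)/\gamma.$$
Hence $\mathbb E\,\mathrm e^{\theta U(Z+\xi_N)}\le \mathrm e^{\theta\tilde U(Z)}$, where $\tilde U(Z)=\mathbb E\,U(Z+(\xi_N)^+)$. The function $\tilde U$ satisfies the same hypothesis as $U$, so induction on $N$ completes the proof. ∎

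**Proposition 4.4 (Stable Interpolation near the Packing Threshold).** *Let $H\subseteq E$ be a union of $k\le m$ independent sets, and let $0<\delta\le1$. Let $(z_e)_{e\in H}$ be independent and uniform on the unit circle. Write $\mathsf V_q$ for the matrix with columns $b_e\otimes(1,z_e,\dots,z_e^{q-1})$. There is a deterministic $q\le(1+8\delta)k+C\delta^{-1}\log^3m$ such that, with probability at least $1-2m^{-3}$,*
$$\|\mathsf V_q\alpha\|\ge\exp(-C\delta^{-1}\log^3m)\,\|\alpha\|\qquad\text{for all }\alpha\in\mathbb C^H.$$

If $H$ is not a union of $q$ independent sets, then $\mathsf V_q$ has a nonzero kernel by (1). The leading term $k$ is therefore optimal.

*Proof.* We first soften the cutoff in degree. Set
$$s=\lceil4\delta k+\log2m\rceil,\qquad k_0=k+2s,\qquad w_j=\min(1,2^{k_0-1-j})\quad(j\ge0).$$
Define the unit vectors
$$x(e,z)=\nu^{-1}\,b_e\otimes(w_jz^j)_{j\ge0},\qquad\text{where }\nu^2=2\sum_jw_j^2\le Cm.$$

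**Step 1: one vector has limited influence.** For any finite family $Z$ of these vectors,
$$\operatorname{dist}\big(x(e,z),Z+x(f,z')\big)\ge\tfrac13|z-z'|\operatorname{dist}\big(x(e,z),Z\big).\tag{2}$$
To see this, identify bounded linear functionals with power series $p(\zeta)=\sum_jp_j\zeta^j$, where $p_j\in\mathbb C^n$. The functional has squared norm $\sum_j\|p_j\|^2/w_j^2$, and its value on $x(e,z)$ is $\nu^{-1}b_e^\top p(z)$.

The distance to $Z$ is the largest absolute value of a functional of norm at most one that vanishes on $Z$. Take an optimal $p$. Then $(\zeta-z')p(\zeta)$ vanishes on $Z+x(f,z')$, and its norm is at most $3$ because $w_j/w_{j+1}\le2$. This proves (2).

**Step 2: half of any subgraph is well separated in expectation.** Fix a nonempty $S\subseteq H$, and let $X_S=(x(e,z_e))_{e\in S}$. Let $X_S^+$ be a $\delta$-sprinkling. Form $X_S^{++}$ by adding to $X_S^+$ another fresh copy of each $e\in S$, independently with probability $\delta$.

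An independent set can be oriented with in-degrees at most one, so $S$ can be oriented with in-degrees at most $k$. Copies inherit this orientation. Let $N$ be the largest number of added copies entering one node. The number at each node is dominated by $\operatorname{Bin}(2k,\delta)$. Using $x_+\le \mathrm e^x$ and $n\le2m$,
$$\mathbb E(N-s)_+\le2m\exp\big(2(\mathrm e-1)\delta k-s\big)\le1.$$
A multigraph with in-degrees at most one is a union of two forests. So the multigraph underlying $X_S^{++}$ has a partition into $k+2N$ independent sets $J_0,\dots,J_{k+2N-1}$.

Condition on this multigraph. Each of its edges $f$ has its own uniform point $z_f$. For each $j$, choose a node set $R_j$ such that the incidence submatrix on $R_j\times J_j$ is square and nonsingular. Consider the square matrix with entries $b_f(v)z_f^j$, whose rows are the pairs $(v,j)$ with $v\in R_j$. Its determinant $\Pi$ is an integer polynomial in the $z_f$.

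The coefficient of $\prod_j\prod_{f\in J_j}z_f^j$ in $\Pi$ is, up to sign, the product of the chosen incidence minors. Thus $\Pi\ne0$. A nonzero integer polynomial has Mahler measure at least one, by Jensen's formula applied one variable at a time. That is, $\mathbb E\log|\Pi|\ge0$.

The family $X_S^{++}$ has at most $3|S|$ members, and every weight used in this minor is at least $4^{-(N-s)_+}$. Cauchy–Binet gives
$$\mathbb E\log\det\operatorname{Gram}(X_S^{++})\ge-6|S|(\log\nu+\log4)\ge-C|S|\log m.\tag{3}$$

Now let $\beta_e=-\mathbb E\log\operatorname{dist}(x(e,z),X_S^+)\ge0$ for a fixed point $z$ on the circle. Rotating all points is a unitary map, so $\beta_e$ does not depend on $z$. A Gram determinant is a product of successive squared distances, and all our vectors have unit length. Therefore
$$\det\operatorname{Gram}(X_S^{++})\le\prod_{x\in X_S^{++}-X_S^+}\operatorname{dist}(x,X_S^+)^2.$$
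Together with (3), this yields $\delta\sum_{e\in S}\beta_e\le C|S|\log m$. Hence at least half the edges of $S$ satisfy $\beta_e\le C\delta^{-1}\log m$. Call them *good for $S$*. This is a deterministic property.

**Step 3: good edges are well separated with high probability.** Let $e$ be good for $S$, and condition on $z_e$. For a family $Z$, let $Z^{\rm far}$ consist of the members whose points are at distance at least $m^{-5}$ from $z_e$. Define
$$U(Z)=-\log\operatorname{dist}\big(x(e,z_e),Z^{\rm far}\big).$$
By (2), Lemma 4.3 applies with $\gamma=\log(3m^5)$. Removing vectors only increases distances, so $\mathbb E\,U(X_{S-e}^+)\le\beta_e$. By Markov's inequality, except with probability $m^{-4}$,
$$U(X_{S-e})\le\beta_e+4\gamma\delta^{-1}\log m\le R,\qquad R:=C\delta^{-1}\log^2m.\tag{4}$$

**Step 4: remove good edges repeatedly.** Let $S_0=H$, and obtain $S_{i+1}$ by deleting the edges that are good for $S_i$. These sets are deterministic, and $S_J=\emptyset$ for some $J\le\log_2m+1$. With probability at least $1-2m^{-3}$, all the points are $m^{-5}$-separated and (4) holds for every edge in the round in which it is deleted.

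On this event, take any $\alpha$ and put $y_i=\|\sum_{e\in S_i}\alpha_ex(e,z_e)\|$. For $e\in S_i\setminus S_{i+1}$, (4) gives $|\alpha_e|\le \mathrm e^Ry_i$. Hence $y_{i+1}\le(1+m\mathrm e^R)y_i$, and
$$\|\alpha\|\le(1+m\mathrm e^R)^Jy_0=\mathrm e^{R'}y_0,\qquad R'\le C\delta^{-1}\log^3m.$$

Finally, let $s'=\lceil\log_2(2\sqrt m\,\mathrm e^{R'})\rceil$ and $q=k_0+s'$. Discarding the coordinates $j\ge q$ lowers $y_0$ by at most $\sqrt m\,2^{-s'}\|\alpha\|\le\frac12\mathrm e^{-R'}\|\alpha\|$. Replacing the remaining weights $w_j/\nu$ by $1$ cannot decrease the norm. So $\|\mathsf V_q\alpha\|\ge\frac12\mathrm e^{-R'}\|\alpha\|$. ∎

*Proof of the lower bound in Theorem 4.1.* Apply Proposition 4.4 with
$$H=I_1\cup\dots\cup I_k,\qquad z_e=\mathrm e^{2\pi \mathrm it_e/T},\qquad\delta=\sqrt{\log^3m/L_k}.$$
Here $\delta^{-1}\log^3m=\delta L_k\le\delta k$. Thus $q\le(1+C\delta)k$ and $L_q\le(1+C\delta)L_k$.

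For real $\alpha$ supported on $H$,
$$\alpha^\top A\alpha=\frac\sigma{\sqrt{2\pi}}\int_{\mathbb R}\mathrm e^{-\sigma^2\omega^2/2}\Big\|\sum_e\alpha_e\mathrm e^{\mathrm i\omega t_e}b_e\Big\|^2d\omega.$$
Restrict the integral to $|\omega|\le\pi q/T$, where the Gaussian factor is at least $\mathrm e^{-L_q}$. Write $\omega=\omega_0+2\pi l/T$, with $0\le l<q$ and $\omega_0$ in an interval of length $2\pi/T$. Summing the squared norms over $l$ gives $\|\mathsf V_q\alpha'\|^2$, where $\alpha'_e=\alpha_e\mathrm e^{\mathrm i\omega_0t_e}$. Consequently,
$$\alpha^\top A\alpha\ge\frac{\sqrt{2\pi}\,\sigma}T\exp(-L_k-C\delta L_k)\,\|\alpha\|^2.$$
The prefactor is at least $1/m$, since $L_k\ge1$ and $k\le m$. As $|H|=r_k$, the Courant–Fischer theorem gives the claimed bound for $\lambda_{r_k}$, and hence for $\lambda_j$. A union bound over $k\le m$ finishes the proof. ∎

### 4.3 General time densities and decay scales

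For other densities and scales, we compare $A$ with matrices in which the graph enters only through its loads. Let $K_\ell$ be the $\ell\times\ell$ Gaussian kernel matrix of $\ell$ independent times from the given distribution.

**Theorem 4.5 (Reduction to Independent Sequences of Times).** *Let the times be independent with a common density bounded by $1/T$. Put $\Lambda=\log\big(2a(1+\sigma/T)\big)$. For every $\sigma>0$ and $\varepsilon\ge0$,*
$$\Big|\,\mathbb E\log\det(A+2\varepsilon I)-\sum_i\mathbb E\log\det(K_{\ell_i}+\varepsilon I)\Big|\le Cm\Lambda.$$

The proof is in Appendix A.1. The error per edge depends on neither the size of the graph nor $\varepsilon$.

Uniformity in $\varepsilon$ lets us compare eigenvalue counts. Let $\mathcal N_1(x)$ and $\mathcal N_2(x)$ be the expected numbers of eigenvalues above $\mathrm e^{-x}$ of $A/2$ and of $\bigoplus_iK_{\ell_i}$. Since $\log(1+\mathrm e^x\lambda)$ is within $\log2$ of $(x+\log\lambda)_+$, the theorem gives $|\int_{-\infty}^x(\mathcal N_1-\mathcal N_2)|\le Cm\Lambda$. Both counts are monotone, so for all $x$ and all $y>0$,
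$$\mathcal N_2(x-y)-Cm\Lambda/y\ \le\ \mathcal N_1(x)\ \le\ \mathcal N_2(x+y)+Cm\Lambda/y.$$

## 5 Related Work

**Line graphs.** Doob (1973) related the line graph eigenvalue $-2$ to the matroid used here. In our normalization, this is the eigenvalue $0$ of multiplicity $m-r_1$. Theorem 4.1 shows that time decay brings in the higher packing numbers. Other temporal line graphs have been used for centrality (Oettershagen et al., 2022) and clustering (Ostroski et al., 2023). We know of no earlier analysis of the small eigenvalues of the TDLG.

**Kernel and Vandermonde matrices.** The link between sampling density and usable bandwidth is classical (Landau, 1967). Barthelmé and Usevich (2021) describe kernel spectra for fixed points as $\sigma\to\infty$, and Batenkov and Goldman (2021) treat clustered Vandermonde nodes. Tucci and Whiting (2012) compute the expected log-determinant of a random $k\times k$ Vandermonde matrix and show that its least singular value is typically exponentially small in $\sqrt k$. That matrix corresponds to $k$ parallel edges, so some slack in Proposition 4.4 is necessary. Bhaskara et al. (2024) bound least singular values of Khatri–Rao products under entrywise perturbations. Here the incidence factor is fixed, and each column contains one random scalar.

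**Generic rank.** Extracting a monomial from a partition into independent sets, as in Step 2, is a known device. It appears in rigidity theory (Whiteley, 1988), list decoding (Guo et al., 2021) and sampling of mixed bandlimited signals (Pacholska et al., 2020). The last is the closest antecedent of Proposition 4.4. It proves almost sure invertibility at random times, without a bound on the inverse.

**Tools.** Bounding singular values through distances to spans is standard (Rudelson and Vershynin, 2008). Sprinkling comes from percolation (Ajtai et al., 1982), and the variance comparison in Lemma 4.3 is of Efron–Stein type. The matrix $A$ is the covariance of a multi-task Gaussian process (Bonilla et al., 2007). Appendix A.1 uses submodularity of log-determinants, as in sensor placement (Krause et al., 2008), and an exchange bound in the spirit of determinant maximization (Anari and Vuong, 2022).

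## 6 Conclusion

For independent, identically distributed times, the small eigenvalues of a TDLG are determined on a logarithmic scale by the forest packing numbers of the network. For uniform times, this gives sharp exponents for low-rank approximation and for the condition number.

Theorem 4.1 does not resolve eigenvalues above $\exp(-\log^3m)$. A polynomial bound in Proposition 4.4 for fixed $\delta$ would improve this. Our lower bounds also do not cover times that depend on the endpoints, as in the two-period block model of Chanpuriya et al. Example (c) shows that dependence between times can change the exponent. We do not know how much independent jitter restores it.

## A Appendix

### A.1 Proof of Theorem 4.5

Rescale time so that $\sigma=1$, and first assume $\varepsilon>0$. Define
$$\phi(t)=\big(\mathrm e^{-t^2/2}t^j/\sqrt{j!}\big)_{j\ge0}\oplus\sqrt\varepsilon\,\mathbf 1_t\ \in\ \ell^2(\mathbb N)\oplus\ell^2(\mathbb R).$$
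Almost surely, $A+2\varepsilon I$ is the Gram matrix of the vectors $b_e\otimes\phi(t_e)$. For a finite set $Y$ of times, let $v(t\mid Y)=\operatorname{dist}(\phi(t),\phi(Y))^2$.

**Lemma A.1 (Influence of One Time).** *For $y\in Y$ and $t\notin Y$,*
$$v(t\mid Y-y)\le\Big(1+\frac{|Y|}{(t-y)^2}\Big)v(t\mid Y).$$

*Proof.* Let $\mathsf S$ act on the first summand as the lowering operator $(c_j)\mapsto(\sqrt{j+1}\,c_{j+1})$, and on the second by $\mathbf 1_t\mapsto t\mathbf 1_t$. Then $\mathsf S\phi(t)=t\phi(t)$. On the span of the vectors $\phi(t)$, we have $\|\mathsf S^*f\|^2\le\|\mathsf Sf\|^2+\|f\|^2$.

Let $k=|Y|$. List $Y$ with $y$ last, append $t$, and orthonormalize the corresponding vectors to get $f_1,\dots,f_{k+1}$. The matrix $Q_{ij}=\langle f_i,\mathsf Sf_j\rangle$ is upper triangular, with $Q_{kk}=y$. Also,
$$\sum_{i\le k,\ j\le k+1}Q_{ij}^2\le\sum_{i\le k}\|\mathsf S^*f_i\|^2\le k+\sum_{i\le k}\|\mathsf Sf_i\|^2=k+\sum_{i,j\le k}Q_{ij}^2.$$
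Hence $Q_{k,k+1}^2\le k$.

Write $\phi(t)=\sum_jc_jf_j$. Row $k$ of $Qc=tc$ reads $(t-y)c_k=Q_{k,k+1}c_{k+1}$. The lemma follows, since $v(t\mid Y)=c_{k+1}^2$ and $v(t\mid Y-y)=c_k^2+c_{k+1}^2$. ∎

Let $t,s_1,s_2,\dots$ be fresh independent times, and let $Y_k=\{s_1,\dots,s_k\}$. Put
$$h(k)=\mathbb E\log\det(K_k+\varepsilon I),\qquad g(k)=h(k+1)-h(k)=\mathbb E\log v(t\mid Y_k).$$
The density bound gives $\mathbb E|t-s_1|^{-1/2}\le3T^{-1/2}$. Using $1+\sum x_j^4\le(1+\sum x_j)^4$ for $x_j\ge0$, Jensen's inequality and Lemma A.1, we obtain
$$\mathbb E\log\Big(1+a\sum_{j\le a}(t-s_j)^{-2}\Big)\le C\Lambda,\qquad0\le g(k-1)-g(k)\le C\Lambda+\log k\quad(k\ge1).\tag{5}$$
Since the spaces $\mathcal W_k$ are nested, there are orthonormal vectors $u_1,\dots,u_{r_1}$ with $\mathcal W_k=\operatorname{span}\{u_i:\ell_i\ge k\}$.

**Lower bound.** For a random family $Z$, write $\Phi(Z)=\mathbb E\log\det\operatorname{Gram}(Z)$. Fix $k$. Let $X=(x_1,x_2,\dots)$ list the vectors $b_e\otimes\phi(t_e)$ for $e\in I_k$. Let $X'=(x_1',x_2',\dots)$ be the same list with every time replaced by one fresh time $s$. Call $\Sigma=(u_i\otimes\phi(s))_{\ell_i\ge k}$ a *snapshot* of $\mathcal W_k$.

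Let $Z$ consist of other edges and snapshots, at independent times. Each summand below is unchanged in expectation when $x_j$ is replaced by $x_j'$. Enlarging the span then gives
$$\begin{aligned}\Phi(Z+X)-\Phi(Z)&=\sum_j\mathbb E\log\operatorname{dist}(x_j,Z+x_{<j})^2\\&\ge\sum_j\mathbb E\log\operatorname{dist}(x_j',Z+X+x'_{<j})^2\\&=\Phi(Z+X+X')-\Phi(Z+X).\end{aligned}$$
Replacing $X'$ by $\Sigma$ divides the Gram determinant by $\det(\langle b_e,b_f\rangle)_{e,f\in I_k}$, which is a positive integer. Therefore
$$\Phi(Z+X)\ge\tfrac12\Phi(Z)+\tfrac12\Phi(Z+\Sigma+X).$$

Iterate this inequality on its last term. The Gram matrices involved are at least $\varepsilon I$ and have diagonal at most $2+2\varepsilon$. So $|\Phi|$ grows at most linearly in the size of the family, and the remainder tends to zero. It follows that replacing $X$ by $G_k$ independent snapshots, where $\Pr(G_k=j)=2^{-j-1}$ for $j\ge0$, does not increase $\Phi$.

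Do this for $k=1,\dots,a$ in turn. The resulting Gram matrix is block diagonal, with one block for each $u_i$. Thus
$$\mathbb E\log\det(A+2\varepsilon I)\ge\sum_i\mathbb E\,h(G_1+\dots+G_{\ell_i}).$$

For $1\le\ell\le a$, the sum $N=G_1+\dots+G_\ell$ has mean $\ell$ and variance $2\ell$, and $\mathbb E|N-\ell|^3\le C\ell^{3/2}$. By (5) and $\log\max(N,\ell)\le\Lambda+|N-\ell|/\ell$,
$$h(N)\ge h(\ell)+(N-\ell)g(\ell)-(N-\ell)^2\big(C\Lambda+|N-\ell|/\ell\big).$$
So $\mathbb E\,h(N)\ge h(\ell)-C\ell\Lambda$. Since $\sum_i\ell_i=m$, the lower bound follows.

**Upper bound.** Let $\mathcal X$ and $\mathcal Y$ be two linearly independent families of $m$ vectors. We claim that
$$\det\operatorname{Gram}(\mathcal X)\le2^m\,\frac{\det\operatorname{Gram}(\mathcal Y)}{\prod_{y\in\mathcal Y}\operatorname{dist}(y,\mathcal Y-y)^2}\,\prod_{x\in\mathcal X}\rho(x),\tag{6}$$
where
$$\rho(x)=\operatorname{dist}(x,\mathcal Y)^2+\sum_{y\in\mathcal Y}\big[\operatorname{dist}(x,\mathcal Y-y)^2-\operatorname{dist}(x,\mathcal Y)^2\big].$$

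Rescale $\mathcal Y$ so that each $\operatorname{dist}(y,\mathcal Y-y)=1$. The inverse of its Gram matrix $\Gamma$ then has unit diagonal. Write $\mathcal X=\mathcal YQ+\mathcal X_\perp$ with $\mathcal X_\perp$ orthogonal to $\mathcal Y$. The matrix $\Theta=Q^\top Q+\mathcal X_\perp^\top\mathcal X_\perp$ is positive definite, has diagonal entries $\rho(x)$, and satisfies $Q\Theta^{-1}Q^\top\preceq I$. Hence
$$\det\operatorname{Gram}(\mathcal X)\le\det(\Theta+Q^\top\Gamma Q)\le\det\Theta\,\det(I+\Gamma)=\det\Theta\,\det\Gamma\,\det(I+\Gamma^{-1}).$$
Hadamard's inequality for $\Theta$ and for $I+\Gamma^{-1}$ proves (6).

Apply (6) with $\mathcal X=(b_e\otimes\phi(t_e))_{e\in E}$ and $\mathcal Y=(u_i\otimes\phi(s_j))_{j\le\ell_i}$. Let $k(e)=\max\{k:b_e\in\mathcal W_k\}$. The vector $b_e$ has components only along those $u_i$ with $\ell_i\ge k(e)$. Lemma A.1, applied in each of these directions, gives
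$$\rho\big(b_e\otimes\phi(t_e)\big)\le2\,v(t_e\mid Y_{k(e)})\Big(1+a\sum_{j\le a}(t_e-s_j)^{-2}\Big).$$
Taking logarithms and expectations in (6), and using (5),
$$\mathbb E\log\det(A+2\varepsilon I)\le\sum_ih(\ell_i)+\Big[\sum_eg(k(e))-\sum_i\ell_i\,g(\ell_i-1)\Big]+Cm\Lambda.$$

Both sums in the bracket have $m$ terms, counted with multiplicity, and $g$ is nonincreasing. The bracket is therefore nonpositive provided that
$$\#\{e:k(e)\ge k\}\ge\sum_{i:\,\ell_i>k}\ell_i\qquad(1\le k<a).\tag{7}$$
To prove (7), let $F$ attain the minimum in (1). Equality must hold throughout
$$r_k=\sum_{j\le k}|I_j|\le|E\setminus F|+\sum_{j\le k}|I_j\cap F|\le|E\setminus F|+k\operatorname{rk}F.$$
So $I_{k+1}\subseteq F$, and $I_k\cap F$ spans $F$. In particular, $k(e)\ge k$ for every $e\in F$. Moreover,
$$|F|=m-r_k+k\operatorname{rk}F\ge\sum_i(\ell_i-k)_++k|I_{k+1}|=\sum_{i:\,\ell_i>k}\ell_i.$$
This proves (7), and with it the upper bound.

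The case $\varepsilon=0$ follows by monotone convergence. The limits are finite by (5), since $g(0)\ge0$. ∎

### A.2 Proof for Example (c)

Take $P=T$ and $W=\pi d\sigma^2/T$. Then $W/T=2L_d/(\pi d)\to0$, and $\sigma\le T$ for large $d$. Each time is uniform, so with probability tending to one, only $o(d^2)$ edges have times outside $[0,T-W]$.

Fix $\eta\in(0,1)$, and let $M=\lfloor(1-\eta)d/2\rfloor$. Define $A_M$ on all edges by the formula in Lemma 4.2. Suppose $f,g\in\mathbb C^d$ satisfy
$$\sum_uf_u\mathrm e^{2\pi \mathrm ipx_u/T}=\sum_vg_v\mathrm e^{2\pi \mathrm ipy_v/T}=0\qquad\text{for all }|p|\le M.$$
Since $t_{uv}=x_u+y_v\bmod T$, the vector $\alpha_{uv}=f_ug_v$ lies in the kernel of $A_M$. Such vectors span a space of dimension at least $(d-2M-1)^2\ge(\eta d-1)^2$. For large $d$, some nonzero vector in this space vanishes on all the exceptional edges.

Apply Lemma 4.2 to the remaining edges, and take the Rayleigh quotient of this vector. This gives
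$$\lambda_m\le10m\,\mathrm e^{-L_{2M}}=\exp\big(-((1-\eta)^2-o(1))L_d\big).$$
Since $\eta$ is arbitrary, the claim follows. ∎
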